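# GENERALIZATION WITHOUT FOURIER FEATURES VIA MARGIN MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Margin maximization accounts for the Fourier features of networks trained on the whole table of modular addition. With $n$ operands, Anonymous (2027) showed that one interference-free feature takes $n+1$ product neurons. We ask how much of the table a network must see before it pays this price.

For a fixed prime, the answer is exponential in $n$. Under weight decay, on *any* $M$ examples, every maximum-margin product network has $O(\sqrt{n\log M})$ non-zero neurons. It therefore generalizes from $\tilde O(n^{3/2})$ samples under any distribution. Yet for $M\le e^{cn}$, however the examples are chosen, it has no interference-free feature and misclassifies some inputs.

We also prove that high accuracy on uniform inputs requires $\tilde\Omega(n^{1/3})$ neurons. When the operands share an embedding, the order $\sqrt{n\log M}$ is tight on uniform samples. Modulo 3 we then find both the constant and the features: there are $(\frac{4}{3\sqrt3}+o(1))\sqrt{n\ln M}$ neurons, and almost all are square waves.

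## 1 INTRODUCTION

Morwani et al. (2024) and Li et al. (2025) derive Fourier features for modular addition from margin maximization, under a norm matched to the degree of the network. Anonymous (2027) extends the analysis to weight decay and finds the optimum among interference-free product networks, where each frequency occupies exactly $n+1$ neurons. All three analyses use the full table of $p^n$ inputs.

With many operands, a training set is a vanishing part of that table. Experiments with 64 or 128 operands use a few million examples (Saxena et al., 2025; Kikuchi et al., 2026). One might expect that once the sample is large enough for the maximum-margin network to generalize, that network is the Fourier solution, or at least adds correctly. Generalization bounds, such as those of Mohamadi et al. (2024) for two operands and Huang & Li (2025) for sine and ReLU networks, do not decide this.

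Both expectations fail. With no assumption on interference, we prove:

- A bound on the number of neurons selected by any training set (Theorem 5).
- An exponential gap between the data needed to generalize and the data needed for exact addition or an interference-free feature (Theorem 7).
- Lower bounds on the number of neurons, and a sharp description of the features for shared embeddings modulo 3 (Theorems 8 and 10).

## 2 PRELIMINARIES

**Networks.** Fix an odd prime $p$. An input $x=(a_1,\dots,a_n)\in\mathbb Z_p^n$ has label $y(x)=\sum_t a_t$. A product network has logits
$$f(\theta,x)[c]=\sum_i w_i(c)\prod_{t=1}^n u_{it}(a_t),\qquad \omega_i=(u_{i1},\dots,u_{in},w_i)\in(\mathbb R^p)^{\nu},\quad \nu=n+1 .$$
We call $u_{it}$ an embedding and $w_i$ a decoder. The available width is any finite number that is at least $pn$, and $m(\theta)$ is the number of non-zero neurons.

**Margin on a training set.** Let $g(\theta,x)=f(\theta,x)[y(x)]-\max_{c\ne y(x)}f(\theta,x)[c]$. The input $x$ is an *error* if $g(\theta,x)\le0$. For non-empty $S\subseteq\mathbb Z_p^n$, put $h_S(\theta)=\min_{x\in S}g(\theta,x)$.

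Fix $b\ge2$ and let $\|\theta\|_{2,b}^b=\sum_i\|\omega_i\|_2^b$. Weight decay is $b=2$. A *maximizer on $S$* maximizes $h_S(\theta)/\|\theta\|_{2,b}^{\nu}$, and one exists by compactness. Global minimizers of regularized cross-entropy approach this maximum as the penalty vanishes (Wei et al., 2019).

**Clean energy.** Let $\rho=e^{2\pi\mathrm i/p}$ and $F_j(x)=\mathbb E_c\, f(\theta,x)[c]\rho^{jc}$. With uniform expectations, the share of the centred logit table that lies in the Fourier modes $(j,\dots,j;-j)$ is
$$\mathrm{clean}(\theta)=\frac{\sum_{j\ne0}|\mathbb E_xF_j(x)\rho^{-jy(x)}|^2}{\sum_{j\ne0}\mathbb E_x|F_j(x)|^2}.$$
It equals 1 for the block construction of Anonymous (2027, Prop. 9).

**Conventions.** Throughout, $n$ is large in terms of $p$ and $b$, and $M\ge2$. In bounds, $c,C>0$ are constants depending only on $p$ and $b$.

## 3 THEORETICAL APPROACH

### 3.1 THE NORM COUNTS NEURONS

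Let $s=\nu/b$. Define the *cost* of a neuron as $q_i=(\|\omega_i\|_2^2/\nu)^{b/2}$, and let $Q=\sum_iq_i$. The normalized margin is then $h_S/(\nu^{\nu/2}Q^s)$.

Multiplying a neuron's output by $C^n$ multiplies its cost by only a constant. At high degree, large outputs are therefore cheap, and the penalty mainly measures the number of neurons.

**Lemma 1** (cost floor). *Suppose some network with $N\le pn$ neurons and all weights in $[-B,B]$, where $1\le B\le C$, has $h_S\ge1$. Scale a maximizer $\theta$ so that $h_S(\theta)=1$. Let $\alpha_i$ be the largest absolute logit of neuron $i$ on $S$. Then $Q\le(pB^2)^{b/2}N$, and every non-zero neuron satisfies*
$$\alpha_i\ge q_i/(2Q),\qquad q_i\ge1-o(1).$$
*In particular, $m(\theta)\le(1+o(1))(pB^2)^{b/2}N$.*

*Proof.* The competitor has total cost at most $(pB^2)^{b/2}N$, which bounds $Q$. Deleting neuron $i$ leaves margin at least $1-2\alpha_i$ and cost $Q-q_i$. By optimality,
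$$1-2\alpha_i\le(1-q_i/Q)^s\le1-q_i/Q .$$
By AM–GM, $\alpha_i\le\|w_i\|_2\prod_t\|u_{it}\|_2\le q_i^s$. Hence $q_i\ge(2Q)^{-1/(s-1)}\ge1-o(1)$, since $Q\le Cn$. □

This adapts the deletion argument that Anonymous (2027, Lemma 19) applies to frequencies.

### 3.2 AVERAGED MARGINS AND ERASED NEURONS

The full-table analyses average the margin over uniform inputs. We average over a distribution adapted to the network.

**Definition 2.** A probability distribution $\mu$ on the values at a set $T$ of positions *erases* neuron $i$ if
$$r\mapsto\mathbb E_\mu\Big[\mathbf 1\Big\{\sum_{t\in T}a_t=r\Big\}\prod_{t\in T}u_{it}(a_t)\Big]$$
is constant on $\mathbb Z_p$.

**Lemma 3** (erasure). *Suppose each non-zero neuron $i$ is erased by a distribution $\mu_i$ on positions $T_i$, and the $T_i$ are disjoint. Fix all other positions arbitrarily. Then the support of $\bigotimes_i\mu_i$ contains an error.*

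*Proof.* Consider the contribution of neuron $i$ to $f(\theta,x)[y(x)-\delta]$, and condition on the positions outside $T_i$. Its conditional expectation is a multiple of $\sum_rw_i(r)$ that does not depend on $\delta$. Summing over neurons gives
$$\mathbb E\big[f(\theta,x)[y(x)]-f(\theta,x)[y(x)-1]\big]=0 .$$
So $g(\theta,x)$ is not positive throughout the support. □

## 4 MODULAR ADDITION

**Counting over the integers.** Lift the operands to integers and add them. The sum ranges over about $pn$ values, but on a training set it can be confined to a much shorter window. A network need only reduce that window modulo $p$.

**Proposition 4** (the counter). *Let $|S|\le M$ and $R=\min\{\lceil p\sqrt{n\ln M}\rceil,\ n(p-1)/2\}$. Some network with $2R+1$ neurons, and all weights at most $e(20p)^{2R/n}$ in absolute value, has $f(\theta,x)[c]=\mathbf 1\{c=y(x)\}$ for all $x\in S$.*

*Informal proof (Appendix A.1).* A random shift of each operand makes every fixed input typical. We then interpolate the label by a polynomial in the exponential of the lifted sum. Each monomial is one product neuron. □

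Interpolation on a typical window is standard in the polynomial method (Aspnes et al., 1994; Alman & Williams, 2015). Basu et al. (2007, Thm. 4.1) represent parity by a polynomial in a single product. Our use of these ideas also needs the weight bound, which turns the construction into a statement about every maximizer.

**Theorem 5** (number of neurons). *If $|S|\le M$, every maximizer on $S$ has*
$$m(\theta)\le C\min\{n,\sqrt{n\ln M}\}.$$
*Under weight decay with $\ln M=o(n)$, it has $m(\theta)\le15p^2\sqrt{n\ln M}$ for large $n$.*

*Proof.* Apply Lemma 1 to Proposition 4, with $N=2R+1\le pn$ and $B\le e(20p)^p$. If $\ln M=o(n)$, then $B=e+o(1)$, and $2e^2<15$. □

**The price of exactness.** Anonymous (2027, Lemma 7) shows that a non-zero interference-free feature needs $n+1$ neurons. Half of that price is forced by correctness alone.

**Theorem 6** (narrow networks err near every input). *Let $\theta$ be any product network with $m=m(\theta)\le n/2$. For every input $x$ and every set $T$ of $2m$ positions, some error agrees with $x$ outside $T$.*

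*Informal proof (Appendix A.2).* Two positions erase any neuron. Either two pairs of values with equal sums give outputs that can be cancelled, or the signs define a real character of $\mathbb Z_p$. Such a character is trivial, and reweighting then makes the neuron constant. □

Basu et al. (2007) prove a linear lower bound for parity represented by sums of positive monomials. Huang & Li (2025, Thm. 4.3) prove that ReLU networks with a shared embedding need width $(n-p)/(p+2)$. Theorem 6 allows position-dependent embeddings of arbitrary sign, and its constant does not decay with $p$.

**Theorem 7** (generalization without exactness).

1. *Draw $M$ examples independently from any distribution. With probability at least $1-1/M$, every maximizer has error probability, under that distribution, at most*
$$C\,n^{3/2}\ln n\,(\ln M)^{3/2}/M .$$
2. *For every $S$ with $|S|\le M\le e^{cn}$, every maximizer has an error within Hamming distance $C\sqrt{n\ln M}$ of every input. It has no non-zero interference-free feature.*
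3. *For every $S$ with $|S|\le M$, every maximizer has $\mathrm{clean}(\theta)\le Cn\,2^{-c\sqrt{n/\ln M}}$.*

(Proof: Appendix A.3.)

The full table forces exactness. Hence the smallest training set with an error-free maximizer has size $e^{\Theta(n)}$. Part 2 covers training sets designed with complete knowledge of the task and the learner.

**How few neurons can generalize.** An error rate as small as $p^{-2m}$ is consistent with Theorem 6, so a lower bound for approximate addition needs another argument.

**Theorem 8** (approximate addition). *Any product network that errs on at most a fraction $1/(8p)$ of all inputs has*
$$m(\theta)^3\ge\frac{n}{2048\,p^6\ln(3np^2)} .$$

*Informal proof (Appendix A.4).* Changing one operand from 0 to 1 applies a diagonal matrix to the hidden layer and usually advances the prediction by one. A narrow hidden layer reveals little about most single operands, so repeating the matrix must keep advancing the prediction. Descartes' rule of signs allows this only $O(m)$ times. □

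The bound holds for weights of any size. For related bounds on parity, see Aspnes et al. (1994) on polynomial degree and Li et al. (2026) on sigmoid networks.

**Corollary 9** (memorization). *On $M\le c(n/\ln n)^{4/3}$ independent uniform examples, with probability $1-o(1)$, every maximizer errs on more than a fraction $1/(8p)$ of all inputs.* (Proof: Appendix A.5.)

Table 1: Uniform test error of the maximizers. The first two rows hold with high probability over a uniform sample.

| Training data | Test error |
|---|---|
| $M\le c(n/\ln n)^{4/3}$ | above $1/(8p)$ |
| $n^{3/2}\ln^3n\le M\le e^{cn}$ | tends to zero, but is positive |
| full table | zero |

**Which features appear instead.** A network has *shared embeddings* if $u_{i1}=\dots=u_{in}=:u_i$ for each $i$. In this class we can match Theorem 5.

**Theorem 10** (square-wave features). *Draw $M$ independent uniform examples, where $\ln M/\ln n\to\infty$ and $\ln M=o(n/\ln^2n)$. With probability $1-o(1)$, every maximizer among networks with shared embeddings has $m(\theta)=\Theta(\sqrt{n\ln M})$. If $p=3$, then moreover:*

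1. *$m(\theta)=\big(\tfrac{4}{3\sqrt3}+o(1)\big)\sqrt{n\ln M}$;*
2. *for all but a fraction $o(1)$ of the non-zero neurons, $u_i/\|u_i\|_2$ is within $o(1)$ of a cyclic shift of $\pm(1,-1,-1)/\sqrt3$.*

(Proof: Appendix B.)

A sinusoid of non-zero frequency has mean zero, so these embeddings stay a constant distance from every such sinusoid.

## 5 DISCUSSION

A Fourier feature costs $n+1$ neurons and is valid on the whole table. A counter costs $O(\sqrt{n\log M})$ neurons and is valid where the data lie. Weight decay at high degree selects a network within a constant factor of the counter's size, or smaller. That small size both guarantees generalization and rules out exact addition.

**Limitations.** The results are asymptotic in $n$ at fixed $p$ and $b$, so they do not cover two operands or the matched norm $b=\nu$. They concern global optima, including those at a positive penalty (Appendix A.6), and say nothing about whether gradient descent finds them. Clean energy is measured over the whole table, where rare inputs can dominate. For position-dependent embeddings we have not closed the gap between the exponents $1/3$ and $1/2$ (Appendix C). The features are identified only in the setting of Theorem 10.

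## AI USE STATEMENT

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## REFERENCES

J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. *FOCS*, 2015.

Anonymous. Feature sparsity via margin maximization. Submitted to *ICLR*, 2027.

J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14, 1994.

S. Basu, N. Bhatnagar, P. Gopalan, and R. J. Lipton. Polynomials that sign represent parity and Descartes' rule of signs. arXiv:math/0702773, 2007.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 36, 1989.

T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

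W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

T. Huang and Z. Li. Provable benefits of sinusoidal activation for modular addition. arXiv:2511.23443, 2025.

H. Kikuchi, R. Masuya, K. Kawamoto, and H. Kera. Learning large-scale modular addition with an auxiliary modulus. arXiv:2605.07648, 2026.

C. Li, Y. Liang, Z. Shi, Z. Song, and T. Zhou. Fourier circuits in neural networks and transformers: A case study of modular arithmetic with multiple inputs. *AISTATS*, 2025.

J. Li, D. Reichman, R. Williams, and T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

M. A. Mohamadi, Z. Li, L. Wu, and D. Sutherland. Why do you grok? A theoretical analysis on grokking modular addition. *ICML*, 2024.

D. Morwani, B. Edelman, C.-A. Oncescu, R. Zhao, and S. Kakade. Feature emergence via margin maximization: case studies in algebraic tasks. *ICLR*, 2024.

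E. Saxena, A. Alfarano, E. Wenger, and K. Lauter. Making hard problems easier with custom data distributions and loss regularization: A case study in modular arithmetic. *ICML*, 2025.

C. Wei, J. Lee, Q. Liu, and T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

## APPENDIX

**Appendix organization.** Appendix A treats general product networks, Appendix B treats shared embeddings, and Appendix C states the remaining conjecture.

We use Hoeffding's (1963) inequality in the following form. A sum $Z$ of at most $L$ independent centred variables, each with range of length at most $d$, satisfies $\Pr[|Z|>z]\le2e^{-2z^2/(Ld^2)}$.

## A PROOFS FOR SECTION 4

### A.1 Proof of Proposition 4

*Step 1: a short window.* Let $U(a)$ be the representative of $a$ in $\{-\frac{p-1}2,\dots,\frac{p-1}2\}$. For $z\in\mathbb Z_p^n$, put
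$$Y(x)=\sum_tU(a_t+z_t),\qquad\text{so that}\qquad Y(x)\equiv y(x)+y(z)\pmod p .$$
For fixed $x$ and uniform $z$, Hoeffding's inequality gives
$$\Pr\big[|Y(x)|>p\sqrt{n\ln M}\big]<2M^{-2}\le1/M .$$
Also $|Y|\le n(p-1)/2$ always. By a union bound, some $z$ has $|Y(x)|\le R$ for all $x\in S$. Fix it.

*Step 2: interpolation.* Take the nodes $\zeta_k=e^{k/(pR)}$ for integers $|k|\le R$. They lie in $[e^{-1/3},e^{1/3}]$ and satisfy $|\zeta_k-\zeta_l|\ge e^{-1/3}|k-l|/(pR)$. Let
$$L_k(X)=\prod_{l\ne k}\frac{X-\zeta_l}{\zeta_k-\zeta_l}.$$
Since $\prod_{l\ne k}|k-l|=(R+k)!\,(R-k)!\ge(R/e)^{2R}$, the absolute values of the coefficients of $L_k$ sum to at most
$$\big((1+e^{1/3})e^{1/3}pR\big)^{2R}(e/R)^{2R}\le(10p)^{2R}.$$
Define the decoders by
$$\sum_{i=0}^{2R}w_i(c)X^i=\sum_{k\equiv c+y(z)\ (\mathrm{mod}\ p)}L_k(X).$$
Then $|w_i(c)|\le(2R+1)(10p)^{2R}\le(20p)^{2R}$.

*Step 3: the neurons.* Let $u_{it}(a)=\exp\big(i\,U(a+z_t)/(pR)\big)$, which lies in $(0,e]$. For $x\in S$ we have $\prod_tu_{it}(a_t)=\zeta_{Y(x)}^{\,i}$, so the logits are as claimed. Finally, divide each decoder by $(20p)^{2R}$ and multiply each embedding by $(20p)^{2R/n}$. □

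### A.2 Proof of Theorem 6

Split $T$ into $m$ pairs, one for each non-zero neuron. Let $u,u'$ be a neuron's embeddings at its own pair of positions. We find a distribution that erases it.

- If some product $u(a)u'(a')$ vanishes, use the point mass at $(a,a')$.
- If two pairs of values have the same sum and products of opposite sign, weight them in inverse proportion to the absolute values of those products. The function in Definition 2 is then zero.
- Otherwise $\operatorname{sgn}(u(a)u'(a'))=\varepsilon(a+a')$ for some $\varepsilon:\mathbb Z_p\to\{\pm1\}$. The product form gives $\varepsilon(2a)\varepsilon(0)=\varepsilon(a)^2=1$. Since $p$ is odd, $\varepsilon$ is constant. Use $\mu(a,a')\propto1/|u(a)u'(a')|$. Every residue is the sum of exactly $p$ pairs, so the function in Definition 2 is constant.

Now fix the positions outside $T$ as in $x$ and apply Lemma 3. □

### A.3 Proof of Theorem 7

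*Part 1.* We use two published facts.

- A class of sets defined by a Boolean combination of $L$ polynomial inequalities of degree at most $d$, with $k$ real parameters, has VC dimension $O(k\ln(2dL))$ (Goldberg & Jerrum, 1995).
- In a class of VC dimension at most $D\ge1$, with probability at least $1-1/M$, every set that avoids $M$ independent samples has measure $O(D\ln M/M)$ (Blumer et al., 1989).

The error sets of networks with at most $m$ neurons have $k=mp\nu$, $L\le p^2$ and $d=O(n)$. Their VC dimension is therefore at most $Cmn\ln n$. A maximizer has no error on the sample, and Theorem 5 gives the deterministic bound $m\le C\sqrt{n\ln M}$. The claim follows.

*Part 2.* For small enough $c$, Theorem 5 gives $m(\theta)\le n/2$. Theorem 6 supplies the errors. A non-zero interference-free feature needs at least $n+1$ neurons (Anonymous, 2027, Lemma 7), so there is none.

*Part 3.* By Theorem 5, it suffices to show that every network with $m$ non-zero neurons and a non-zero centred table satisfies
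$$\mathrm{clean}(\theta)\le m\,2^{-\lfloor n/m\rfloor}.\tag{1}$$
This is trivial for $m>n$. Otherwise, partition the positions into blocks $T_1,\dots,T_m$ of size at least $k=\lfloor n/m\rfloor$. Fix $j\ne0$ and work in $L^2$ of the uniform measure. Put
$$\chi_i=\prod_{t\in T_i}\rho^{ja_t},\qquad v_i=\prod_{t\in T_i}u_{it}(a_t),\qquad \chi=\prod_i\chi_i=\rho^{jy(x)}.$$

For real $u$, the Fourier coefficients at $j$ and $-j$ have equal modulus. Parseval therefore gives $|\mathbb E\,u(a)\rho^{-ja}|^2\le\frac12\mathbb E\,u^2$. Hence the orthogonal projection $P_i\chi_i$ of $\chi_i$ onto the span of $v_i$ has squared norm $\epsilon_i\le2^{-k}$.

Let $\psi=\prod_i(\chi_i-P_i\chi_i)$. The factor on block $T_i$ makes $\psi$ orthogonal to hidden unit $i$. So $\psi\perp F_j$, which is a linear combination of the hidden units. Also $\psi$ is an orthogonal projection of $\chi$, so
$$\|\chi-\psi\|^2=1-\prod_i(1-\epsilon_i)\le m2^{-k}.$$
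Thus $|\langle F_j,\chi\rangle|^2=|\langle F_j,\chi-\psi\rangle|^2\le m2^{-k}\|F_j\|^2$. Summing over $j\neq0$ proves (1). □

### A.4 Proof of Theorem 8

Discard the zero neurons and perturb the other $m$ so that no embedding entry vanishes. A small enough perturbation creates no new errors.

Let $H(x)=(\prod_tu_{it}(a_t))_i\in\mathbb R^m$ be the hidden vector. For any $v\in\mathbb R^m$, let $\hat y(v)$ be the first class maximizing $\sum_iw_i(c)v_i$. Changing $a_t$ from 0 to 1 multiplies $H(x)$ by $D_t=\operatorname{diag}(u_{it}(1)/u_{it}(0))$. For $k\ge0$ and uniform $x$, define
$$G_{t,k}(v)=\mathbf 1\{\hat y(D_t^{k+1}v)=\hat y(D_t^kv)+1\},\qquad \bar G_k=\frac1n\sum_t\mathbb E\big[G_{t,k}(H(x))\mid a_t=0\big].$$

*Step 1: the sequence starts high.* The error probabilities conditional on $a_t=0$ and on $a_t=1$ sum to at most $p\cdot\frac1{8p}$. Hence $\bar G_0\ge7/8$.

*Step 2: it falls slowly.* By the definition of $D_t$,
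$$\mathbb E[G_{t,k+1}(H(x))\mid a_t=0]=\mathbb E[G_{t,k}(H(x))\mid a_t=1].$$
With $\xi_t=\mathbf 1\{a_t=0\}-\mathbf 1\{a_t=1\}$, this gives
$$\bar G_k-\bar G_{k+1}=\frac pn\,\mathbb E\sum_t\xi_tG_{t,k}(H(x))\le\frac pn\,\mathbb E\max_{v\in\mathbb R^m}\sum_t\xi_tG_{t,k}(v).$$

For fixed $k$, the vector $(G_{t,k}(v))_t$ is determined by the signs of at most $np^2$ linear forms in $v$. An arrangement of $L$ hyperplanes in $\mathbb R^m$ has at most $\sum_{j\le m}2^j\binom Lj\le(2L+1)^m$ faces. So this vector takes at most $(3np^2)^m$ values.

The $\xi_t$ are independent, centred and in $[-1,1]$. Each fixed sum is therefore sub-Gaussian with variance proxy $n$, and the expected maximum of $J$ such sums is at most $\sqrt{2n\ln J}$. Hence
$$\bar G_k-\bar G_{k+1}\le p\sqrt{2m\ln(3np^2)/n}.\tag{2}$$

*Step 3: it must fall.* Fix $t$ and $v$. The difference of two logits at $(D_t^2)^zv$ is a sum of at most $m$ real exponentials in $z$. By Descartes' rule of signs, it vanishes identically or has at most $m-1$ real zeros. Its sign in $\{-,0,+\}$ thus differs between $z=j$ and $z=j+1$ for at most $2m$ integers $j$.

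Summing over pairs of classes, $\hat y(D_t^{2j}v)\ne\hat y(D_t^{2j+2}v)$ for at most $p^2m$ integers $j$. These two predictions do differ whenever $G_{t,2j}(v)=G_{t,2j+1}(v)=1$, because $2\ne0$ in $\mathbb Z_p$. Hence
$$\sum_{k<8p^2m}G_{t,k}(v)\le4p^2m+p^2m .$$
Averaging over $t$ and $x$, some $k<8p^2m$ has $\bar G_k\le5/8$.

Together with Step 1 and (2), this gives $\frac14\le8p^3m\sqrt{2m\ln(3np^2)/n}$. Squaring proves the theorem. □

### A.5 Proof of Corollary 9

Let $k=\lfloor n/(200\ln n)\rfloor$. Using only their labels, split the examples into at most $M/k+p$ groups, each with one label and at most $k$ members. Conditional on the labels, the first $n-1$ operands of all examples are independent and uniform. For a group $G$, let
$$\ell_G(x)=\sum_{x'\in G}\sum_{t<n}\big(\mathbf 1\{a_t=a_t'\}-1/p\big).$$

Fix an example $x$ and condition on it. By Hoeffding's inequality, the members of $G$ other than $x$ contribute at most $n/8$ in absolute value, except with probability $2e^{-n/(32k)}\le2n^{-6}$. There are at most $M^2\le n^4$ pairs $(x,G)$, so with probability $1-o(1)$ this bound holds for all of them.

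An example contributes $(n-1)(1-1/p)\ge n/2$ to its own group. Thus $\ell_G(x)\ge3n/8$ for the group containing $x$, and $\ell_G(x)\le n/8$ for every other group.

Give group $G$ one neuron, with hidden value $e^{\tau\ell_G(x)}$ for $\tau=12\ln n/n$ and with the indicator of its label as decoder. This is a product neuron whose weights are at most $e^{\tau k}\le e$. On each example, the correct logit is at least $n^{9/2}$ and every other logit is at most $Mn^{3/2}\le n^{7/2}$.

Lemma 1 now gives $m(\theta)\le C(1+M\ln n/n)$ for every maximizer. For small enough $c$, this is below the bound of Theorem 8. □

### A.6 A positive penalty

The first bound of Theorem 5 also holds for global minimizers of mean cross-entropy plus $\lambda\|\theta\|_{2,b}^b$, whenever $\lambda\ge e^{-n}$.

Multiply the counter's embeddings by $n^{1/n}\le2$. Its cross-entropy becomes at most $pe^{-n}\le p\lambda$, so a global minimizer has $Q\le C(2R+1)$. Deleting neuron $i$ raises the cross-entropy by at most $2q_i^s$ and lowers the penalty by at least $\lambda q_i$. Each non-zero neuron therefore has $q_i\ge(\lambda/2)^{1/(s-1)}\ge c$, and the bound follows.

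## B SHARED EMBEDDINGS: PROOF OF THEOREM 10

Lemma 1 holds within this class by the same proof. Both the network and the label depend only on the count vector $V(x)$, where $V_a(x)=|\{t:a_t=a\}|$. Let $\bar V=(n/p,\dots,n/p)$ and $r=\sqrt{2n\ln M/p}$.

*Step 1: the sample fills a ball.* Let $D$ be the relative entropy of $V/n$ from the uniform distribution. The probability of the count vector $V$ lies between $(n+1)^{-p}e^{-nD}$ and $e^{-nD}$ (Cover & Thomas, 2006, Thm. 11.1.4). Since $r=o(n)$, Taylor expansion gives
$$nD=(1+o(1))\,\|V-\bar V\|_2^2\,\ln M/r^2\qquad\text{for }\|V-\bar V\|_2\le2r .$$
By convexity, $D$ increases along rays from $\bar V$. There are at most $(n+1)^p=M^{o(1)}$ count vectors.

Fix $\epsilon\in(0,1)$. The vectors beyond radius $(1+\epsilon)r$ have total probability $o(1/M)$. Each vector within radius $(1-\epsilon)r$ has probability at least $M^{-1+\epsilon/2}$, so the sample misses it with probability at most $\exp(-M^{\epsilon/2})$. Letting $\epsilon\to0$ slowly, with probability $1-o(1)$:

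- every example has $\|V-\bar V\|_2\le(1+o(1))r$;
- every count vector with $\|V-\bar V\|_2\le(1-o(1))r$ occurs in the sample.

We work on this event. A maximizer has no error in the inner ball.

*Step 2: the order, for every $p$.* With $z=0$ in Appendix A.1, every example has
$$|Y|\le\|U\|_2\,\|V-\bar V\|_2\le p\sqrt{n\ln M},$$
because $\|U\|_2^2\le p^3/12$. The resulting counter has shared embeddings, so Lemma 1 gives $m=m(\theta)\le C\sqrt{n\ln M}=o(n)$.

Conversely, apply Theorem 6 to an input with $\|V-\bar V\|_2\le\sqrt p$. It yields an error within radius $\sqrt p+2\sqrt2\,m$. This error lies outside the inner ball, so $m\ge cr$.

From now on $p=3$, and we put
$$m_0=\tfrac{2\sqrt2}3\,r=\tfrac4{3\sqrt3}\sqrt{n\ln M}.$$

*Step 3: a sharper counter.* On the sample, $Y=V_1-V_2$ satisfies $|Y|\le(1+o(1))\sqrt2\,r$. So $|Y|\le3K$ for an integer $K=(\frac12+o(1))m_0$. Define
$$\Phi(X)=\prod_{k=-K}^{K-1}2n\sinh\frac{X-3k-3/2}{n}.$$
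At integers, $|\Phi|\ge1$. For $|j|\le K$, the sign of $\Phi$ on $\{3j-1,3j,3j+1\}$ is $(-1)^{K-j}$. Hence the logits
$$f[c]=(-1)^{K+Y-c}\,\Phi(Y-c),\qquad c\in\{-1,0,1\},$$
are at least 1 at the label and at most $-1$ elsewhere.

Expanding the product gives $2K+1$ neurons with embeddings $(-1)^{U(a)}e^{lU(a)/n}$, for $l=-2K,-2K+2,\dots,2K$. Their decoder entries are at most $(2en)^{2K}$ in absolute value. Since $K\ln n=o(n)$, rescaling as in Appendix A.1 makes all weights at most $1+o(1)$. By Lemma 1, a maximizer scaled to margin 1 has
$$Q\le(1+o(1))\,3^{b/2}m_0.\tag{3}$$

*Step 4: uneven embeddings cost more.* For a non-zero neuron, Lemma 1 gives $\alpha_i\ge n^{-2}$. Every example contains all three residues, so $u_i$ has no zero entry.

Let $\pi_i(a)=u_i(a)^2/\|u_i\|_2^2$, and let $d_i$ be the $\ell_1$ distance of $\pi_i$ from the uniform distribution. Let $\sigma=V/n$ for an example attaining $\alpha_i$. By AM–GM,
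$$n^{-4}\le\alpha_i^2\le\Big(\frac{\|\omega_i\|_2^2}{\nu}\Big)^{\nu}\prod_a\pi_i(a)^{n\sigma(a)}=\Big(\frac{\|\omega_i\|_2^2}{\nu}\Big)^{\nu}e^{-n(\mathrm H(\sigma)+\mathrm{KL}(\sigma\|\pi_i))},$$
where $\mathrm H$ is entropy. Since $\sigma$ tends to the uniform distribution, $\mathrm H(\sigma)=\ln3-o(1)$. Pinsker's inequality gives $\mathrm{KL}(\sigma\|\pi_i)\ge d_i^2/2-o(1)$. Thus $q_i\ge(1-o(1))3^{b/2}e^{bd_i^2/4}$, uniformly in $i$. With (3),
$$\sum_ie^{bd_i^2/4}\le(1+o(1))m_0,\tag{4}$$
where the sum runs over non-zero neurons.

*Step 5: erasing inside the ball.* Let $m_+$ count the embeddings of constant sign and $m_\pm$ the others.

A neuron of constant sign is erased at one position by $\mu(a)\propto1/|u_i(a)|$. That position contributes a basis vector $e_a$ to $V$, at distance $\sqrt{2/3}$ from the centre $(\frac13,\frac13,\frac13)$.

Any other neuron has one residue $o$ whose sign differs from the other two. For either $a\ne o$, the pairs $(a,a)$ and $(a+1,a-1)$ have equal sums and products of opposite sign. A distribution on these two pairs therefore erases the neuron. Their contributions to $V$ differ from their midpoint by $\pm v_a/2$, where $v_a=2e_a-e_{a+1}-e_{a-1}$.

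Match neurons with the same $o$ into couples, leaving at most three over. In each couple, use the two different choices $a,a'\ne o$. The couple's displacement from its centre then has length at most $\|v_a-v_{a'}\|_2/2=3/\sqrt2$.

These distributions occupy at most $2m=o(n)$ positions. Fill the remaining positions so that the overall centre is within $O(1)$ of $\bar V$. Lemma 3 gives an error within radius
$$\tfrac3{2\sqrt2}\,m_\pm+\sqrt{2/3}\;m_++O(1).$$
This radius must be at least $(1-o(1))r$. Hence
$$m_\pm+\tfrac4{3\sqrt3}\,m_+\ge(1-o(1))m_0.\tag{5}$$

*Step 6: comparison.* Every term in (4) is at least 1, and $4/(3\sqrt3)<1$. So (4) and (5) force
$$m=(1+o(1))m_0,\qquad m_+=o(m_0),\qquad \sum_id_i^2=o(m_0).$$
Almost every normalized embedding therefore has entries of asymptotically equal modulus that are not all of one sign. This proves both claims. □

## C THE REMAINING EXPONENT, AND WHAT IS KNOWN

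**Conjecture 11.** *For fixed odd prime $p$, every product network that errs on at most a fraction $1/(8p)$ of all inputs has at least $n^{1/2-o(1)}$ non-zero neurons.*

**Proved here.** Theorem 8 gives the exponent $1/3$. Theorems 5 and 7 show that the exponent cannot exceed $1/2$. By Appendix A.5, the conjecture would place the onset of generalization on uniform data at $n^{3/2+o(1)}$ examples. The exponential separation in Theorem 7 does not depend on it.
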